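\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\tT}{\widetilde T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
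\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\begin{document}

\title[Efficient Betting among Many Rank-Dependent Agents]{Efficient Betting among Many Rank-Dependent Agents:\\ The Case of Log-Convex Decision Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bei{\ss}ner, Boonen, and Ghossoub characterize the welfare maxima of an exchange economy with a constant endowment, one Rank-Dependent Utility (RDU) agent, and otherwise expected-utility agents. This paper extends their characterization to any number of heterogeneous RDU agents and to a class of aggregate risks. Consumption is nonnegative, utilities are strictly concave, and external randomization is available. Each agent either has a convex weighting function, or combines nonincreasing absolute risk aversion with a concave or inverse S-shaped weighting function whose derivative is log-convex on the concave part. The inverse S-shaped Prelec, Goldstein--Einhorn, and Hurwicz functions qualify. The aggregate loss is bounded and has a convex quantile function. Under these assumptions, welfare maximization is equivalent to a strictly concave program in quantile functions. Optimal payoff distributions are unique, they are given by an envelope formula at suitable shadow prices, and every Pareto optimum maximizes a weighted sum of utilities. An example shows that the equivalence can fail without log-convexity.
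\end{abstract}

\maketitle

\section{Introduction}

Agents who agree on probabilities may still gain from betting if they weight these probabilities nonlinearly. \cite{BBG26} determine the efficient bets when the aggregate endowment is constant, one agent maximizes Rank-Dependent Utility (RDU) in the sense of \cite{Quiggin}, and all others maximize Expected Utility (EU). Their main result, Theorem 3.7, describes the maximizers of a weighted sum of utilities through the convex envelope of the RDU agent's conjugate weighting function. It builds on the solution of the two-agent RDU economy in \cite{BBG24}.

Both arguments rely on there being two sides to the bet. One side's payoff is then a decreasing function of the other's, and a single quantile function describes the allocation. This is lost when several agents overweight small chances of large gains and trade with each other and with third parties. The planner must then also choose how the agents' rankings of the states depend on one another. The objective is not concave in payoffs, and the feasible profiles of quantile functions do not form a convex set.

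Earlier work with many such agents restricts the trades, the stakes, or the utility of wealth. \cite{JXZ} allow heterogeneous nonconvex weighting, and characterize Pareto optima among comonotonic allocations. \cite{LLWW} treat homogeneous inverse S-shaped agents under small-stake conditions, and note that they have no fully general results without these conditions. For distortion risk measures, which correspond to linear utility, \cite{GRW} show that weighted sums recover the constrained Pareto frontier when the distortions are all concave or all convex, and in some two-agent cases. They also show that convexity of the frontier can fail with two identical agents.

We solve the problem for any number of heterogeneous RDU agents with strictly concave utilities, without restricting the size of the stakes or the dependence between payoffs. Consumption is nonnegative, and a randomization device is available. An agent whose weighting function is not convex must have nonincreasing absolute risk aversion, and her weighting function must be concave or inverse S-shaped, with a log-convex derivative on its concave part. The endowment may be reduced by a bounded loss with a convex quantile function. For such economies we obtain three results.
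\begin{enumerate}
\item Feasibility can be replaced by explicit linear inequalities on quantile functions without changing the optimum. Welfare maximization becomes a strictly concave program, and each agent's optimal distribution is unique.
\item The optimum is characterized by shadow prices and an envelope formula. It can be implemented so that, wherever the shadow price exceeds its minimum, one participant is in her upper ranks and all others are in their lower ranks.
\item The utility possibility set is convex, and the Pareto optima are exactly the weighted welfare maxima.
\end{enumerate}
The same results hold when the endowment is constant, one agent has a weighting function of arbitrary shape, and all others have convex ones. This second case contains the economy of \cite{BBG26}, where weighted sums are shown to yield all Pareto optima only under convex weighting.

Several ingredients come from the theory of risk aggregation. The linear inequalities are the convolution bounds of \cite{BLLW}, which derive from \cite{ELW}. The dependence structure, with one large component in the tail and a constant sum in the body, appears for \emph{given} marginals with monotone densities in \cite{WW11}, \cite{BJW}, and \cite{JHW}. We use the joint mixability theorem of \cite{WW16}, and the envelope method of \cite{XZ} and \cite{Xu}. In our problem the marginals are endogenous, and they may have atoms. The new step is to show that the marginals which are optimal under the linear inequalities can be coupled so that markets clear. We do this by choosing shadow prices that minimize a dual function, and then exploiting supermodularity.

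Section \ref{sec:economy} presents the economy, and Section \ref{sec:main} the main results. Section \ref{sec:app} treats identical agents, determines when EU agents are fully insured, and shows that log-convexity cannot simply be dropped. Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{The Economy}\label{sec:economy}

\subsection{Preferences}
There are $n\ge2$ agents, who share a nonatomic probability space $(\Omega,\mathcal F,\p)$. Agent $i$ has a utility function $u_i$ and a weighting function $T_i$. Write $\tT_i(t):=1-T_i(1-t)$, and let $\pi_i:=\tT_i'$ be her decision weight at rank $t\in(0,1)$. She evaluates a bounded payoff $X\ge0$, with left-continuous quantile function $F_X^{-1}$, by
\[
U_i(X)=\int u_i(X)\dd T_i\circ\p=\int_0^1u_i\big(F_X^{-1}(t)\big)\,\pi_i(t)\dd t .
\]

\begin{assumption}\label{as:basic}
Each $u_i:[0,\infty)\to\R$ is continuous, strictly increasing, strictly concave, and continuously differentiable on $(0,\infty)$. Each $T_i$ is an increasing bijection of $[0,1]$ that is continuously differentiable on $(0,1)$.
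\end{assumption}

We call agent $i$ \emph{risk averse} if $T_i$ is convex. This includes EU agents. We call her a \emph{long-shot agent} if there is $p_i\in(0,1]$ such that
\begin{itemize}
\item $T_i$ is concave on $[0,p_i]$ and convex on $[p_i,1]$;
\item $T_i'$ is log-convex on $(0,p_i)$;
\item $u_i'$ is log-convex, that is, absolute risk aversion is nonincreasing.
\end{itemize}
Put $t_i:=1$ if $i$ is risk averse, and $t_i:=1-p_i$ for any other long-shot agent. In both cases $\pi_i$ is positive, nonincreasing on $(0,t_i)$, and nondecreasing on $(t_i,1)$.

The condition on $u_i$ holds for exponential utility, and for power or logarithmic utility of $x+k$ with $k>0$. The conditions on $T_i$ cover the following families.

\begin{proposition}\label{pr:families}
Each of the following functions is convex or satisfies the conditions on the weighting function of a long-shot agent:
\begin{enumerate}
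\item $T(p)=\exp(-\beta(-\ln p)^\alpha)$, with $0<\alpha\le1$ and $\beta>0$ \citep{Prelec};
\item $T(p)=\beta p^\alpha/(\beta p^\alpha+(1-p)^\alpha)$, with $0<\alpha\le1$ and $\beta>0$ \citep{GE};
\item the Hurwicz function $T(p)=\gamma\frac{(1-\kappa)p}{1+\kappa-2\kappa p}+(1-\gamma)\frac{(1+\kappa)p}{1-\kappa+2\kappa p}$, with $0\le\gamma\le1$ and $0\le\kappa<1$ \citep{BGY}.
\end{enumerate}
\end{proposition}

\subsection{Allocations}
The aggregate endowment is $w-L$, where $w>0$ is a constant and the loss $L$ satisfies $\operatorname{ess\,inf}L=0$ and $\operatorname{ess\,sup}L<w$. Throughout, the space carries a uniform random variable independent of $L$. This is automatic when $L=0$. The feasible allocations are
\[
\cA:=\Big\{\mathbf X=(X_1,\dots,X_n):\ X_i\ge0,\ \ \sum_{i=1}^nX_i=w-L\Big\}.
\]
An allocation in $\cA$ is \emph{Pareto optimal} (PO) if no other one gives every agent at least as much utility and some agent more.

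\begin{assumption}\label{as:shape}
One of the following holds.
\begin{enumerate}
\item[(A)] Every agent is risk averse or a long-shot agent, and $F_L^{-1}$ is convex.
\item[(B)] Agents $2,\dots,n$ are risk averse, and $L=0$.
\end{enumerate}
\end{assumption}

Case (A) allows $L=0$. It also allows a loss with a nonincreasing density, with or without an additional atom at zero. Case (B) puts no shape restriction on agent 1.

\section{Betting and Efficiency}\label{sec:main}

\subsection{The Welfare Problem}
For a vector of weights $\lambda\in\R^n_+\setminus\{0\}$, consider
\begin{equation}\label{eq:welfare}
\max_{\mathbf X\in\cA}\ \sum_{i=1}^n\lambda_i\,U_i(X_i).
\end{equation}
We treat the loss as a passive participant, who receives $X_0:=L$ and has the fixed quantile function $q_0:=F_L^{-1}$. The set of participants is $N:=\{0,1,\dots,n\}$. When $L=0$ we drop the index $0$, so that $N=\{1,\dots,n\}$. In either case, market clearing reads $\sum_{i\in N}X_i=w$.

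\subsection{Quantile Formulation}
Let $\cQ$ be the set of nondecreasing, left-continuous functions from $(0,1)$ to $[0,w]$. The \emph{profile} of $\mathbf X\in\cA$ is $(F_{X_1}^{-1},\dots,F_{X_n}^{-1})\in\cQ^n$. For $a\in\R^N_+$, write $|a|:=\sum_{i\in N}a_i$ and $b_i(a):=|a|-a_i$. Vectors are ordered coordinatewise, and $e_i$ is the $i$-th unit vector. For $a\in\Delta:=\{a\in\R_+^N:|a|\le1\}$, define the sets of ranks
\[
S_i(a):=\{t\in(0,1):\ t\le b_i(a)\ \text{ or }\ t>1-a_i\},\qquad J_i(a):=\big(b_i(a),\,1-a_i\big).
\]
The set $S_i(a)$ has measure $|a|$ and increases with $a$. For bounded measurable $q=(q_1,\dots,q_n)$, let
\[
G_q(a):=\sum_{i\in N}\int_{S_i(a)}q_i(t)\dd t-w|a|.
\]

\begin{proposition}\label{pr:necessary}
The profile of every feasible allocation belongs to the convex set
\[
\cR:=\{q\in\cQ^n:\ G_q(a)\le0\ \text{ for all }a\in\Delta\}.
\]
\end{proposition}

Thus \eqref{eq:welfare} is relaxed by the program
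\begin{equation}\label{eq:relaxed}
\max_{q\in\cR}\ W_\lambda(q),\qquad W_\lambda(q):=\sum_{i=1}^n\lambda_i\int_0^1u_i(q_i(t))\,\pi_i(t)\dd t,
\end{equation}
which is strictly concave when all weights are positive. Not every element of $\cR$ is the profile of an allocation. The next definition gives a sufficient condition.

\begin{definition}\label{def:scheme}
A \emph{betting scheme} for $q\in\cQ^n$ is a nondecreasing path $a:[0,s^*]\to\Delta$, with $s^*\in[0,1]$ and $|a(s)|=s$, that has the following properties.
\begin{enumerate}
\item[(S1)] For a.e.\ $s\in(0,s^*)$ and every $i\in N$ with $a_i(s)>0$,
\[
q_i\big(1-a_i(s)\big)+\sum_{j\in N\setminus\{i\}}q_j\big(s-a_j(s)\big)=w .
\]
\item[(S2)] If $s^*<1$, then each $q_i$, $i\in N$, is convex on $J_i(a(s^*))$, and its infimum $l_i$, supremum $r_i$, and average $\mu_i$ on that interval satisfy
\[
\sum_{i\in N}l_i+\max_{i\in N}\,(r_i-l_i)\ \le\ \sum_{i\in N}\mu_i\ =\ w .
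\]
\end{enumerate}
\end{definition}

A scheme is implemented by drawing $s$ uniformly from $(0,1)$. If $s<s^*$, participant $i$ is chosen as the winner with probability $a_i'(s)$, and everyone is paid as in (S1). A win for participant $0$ is a large aggregate loss. If $s>s^*$, the remaining ranks are coupled so that the payoffs add up to $w$.

\begin{proposition}\label{pr:scheme}
If $q\in\cQ^n$ has a betting scheme, then $q$ is the profile of a feasible allocation. Moreover, $G_q$ vanishes along the path and on $\{a\in\Delta:|a|=1\}$.
\end{proposition}

\subsection{Characterization of Efficient Allocations}
A \emph{price system} is a nonincreasing, right-continuous map $A:(0,\infty)\to\Delta$ with $\int_0^\infty|A(z)|\dd z<\infty$. One may read $|A(z)|$ as the probability that the shadow price exceeds $z$, and $S_i(A(z))$ as the ranks that $i$ occupies on this event. The price of consumption at rank $t$ for participant $i$ is then
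\[
\xi_i(t):=\Leb\{z>0:\ t\in S_i(A(z))\},
\]
which is an integrable function of $t$. For an agent $i$, let $\varphi_i$ be the concave envelope of
\[
v\longmapsto\int_0^{\tT_i^{-1}(v)}\xi_i(t)\dd t,\qquad v\in[0,1].
\]
Derivatives of envelopes are taken from the left. For $y\ge0$, let $I_i(y):=\argmax_{x\in[0,w]}\{u_i(x)-yx\}$ be inverse marginal utility, truncated to $[0,w]$. The following lemma is the demand formula of \cite{XZ} and \cite{Xu} in the present notation.

\begin{lemma}\label{le:demand}
If $\lambda_i>0$, the unique maximizer of $\int_0^1[\lambda_iu_i(q_i)\pi_i-\xi_iq_i]\dd t$ over $q_i\in\cQ$ is
\begin{equation}\label{eq:demand}
q_i(t)=I_i\Big(\lambda_i^{-1}\,\varphi_i'\big(\tT_i(t)\big)\Big).
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:basic} and \ref{as:shape} hold, and let $\lambda\in\R^n_{++}$.
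\begin{enumerate}
\item Problem \eqref{eq:relaxed} has a unique solution $q^\lambda$, and $q^\lambda$ is the profile of a feasible allocation. An allocation in $\cA$ solves \eqref{eq:welfare} if and only if its profile is $q^\lambda$.
\item A tuple $q\in\cQ^n$ equals $q^\lambda$ if and only if there is a price system $A$ such that \eqref{eq:demand} holds for every agent, and $q$ has a betting scheme whose path contains every $A(z)$ with $|A(z)|<1$.
\item In case (A), the scheme can be chosen with $a_i=a_j$ whenever $(u_i,T_i,\lambda_i)=(u_j,T_j,\lambda_j)$.
\end{enumerate}
\end{theorem}

Although the functionals $U_i$ need not be concave, varying the weights produces all efficient allocations.

\begin{theorem}\label{th:pareto}
Under Assumptions \ref{as:basic} and \ref{as:shape}, the utility possibility set
\[
\cU:=\{v\in\R^n:\ v\le(U_1(X_1),\dots,U_n(X_n))\text{ for some }\mathbf X\in\cA\}
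\]
is closed and convex. An allocation is PO if and only if it solves \eqref{eq:welfare} for some $\lambda\in\R^n_+\setminus\{0\}$.
\end{theorem}

The lower bound on consumption ensures that optima exist. \cite{BBG26} work instead with bounded payoffs of either sign. The characterization carries over to that setting, although an optimum need not exist there.

\begin{corollary}\label{co:signed}
Suppose that the $u_i$ are defined on $\R$, and that Assumptions \ref{as:basic} and \ref{as:shape} hold with the conditions on $u_i$ imposed on all of $\R$. Let $w\in\R$, let $L$ be bounded with essential infimum zero, and admit all bounded $\mathbf X$ with $\sum_iX_i=w-L$. Then such an $\mathbf X$ is PO if and only if it maximizes $\sum_i\lambda_iU_i(X_i)$ for some $\lambda\in\R^n_{++}$. For any such $\lambda$ and any $K>\max_i\|X_i\|_\infty$, it is a maximizer if and only if $(X_i+K)_i$ has the profile given by Theorem \ref{th:main} for the utilities $u_i(\cdot-K)$ and the endowment $w+nK-L$.
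\end{corollary}

To relate this to Theorem 3.7 of \cite{BBG26}, take case (B) with $\lambda_1=1$, and let agents $2,\dots,n$ be EU maximizers with aggregate utility $u_\lambda$. Their solution satisfies $u_\lambda'(w-q_1)=u_1'(q_1)\,\delta_1'$, where $\delta_1$ is the convex envelope of $\tT_1$. When it is bounded, it is, after translation, the instance of Theorem \ref{th:main}(2) with
\[
s^*=1,\qquad a(s)=s\,e_1,\qquad A(z)=\Leb\{t:\ u_\lambda'(w-q_1(t))>z\}\,e_1 .
\]
With one RDU agent the path is therefore known in advance. With several, it is part of the solution.

\section{Endogenous Uncertainty with Several RDU Agents}\label{sec:app}

Assumption \ref{as:basic} remains in force in this section.

\subsection{Identical Agents}
In a symmetric economy, the optimum is explicit up to three numbers, whatever the size of $w$.

\begin{corollary}\label{co:identical}
Suppose that (A) holds with $L=0$, that all agents have the same $(u,T)$, and that $\lambda=(1,\dots,1)$. Put $k:=n-1$. At an optimum all agents have the same quantile function $q$. There are $p^*\in[0,1/n]$, $y^*\in[0,w/n]$, and $z\ge0$ such that, almost everywhere,
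\begin{gather*}
q(1-p)=x(p)\quad\text{and}\quad q(kp)=\frac{w-x(p)}{k}\qquad\text{for }0<p<p^*,\\
q(t)=\begin{cases}y^*&\text{if }t\le t_1,\\ \max\{y^*,\,I_1(z/\pi_1(t))\}&\text{if }t>t_1,\end{cases}\qquad\text{for }kp^*<t<1-p^*.
\end{gather*}
Here
\[
x(p):=\argmax_{w-ky^*\le x\le w}\Big\{\chi'\big(\tT(kp)\big)\,u(x)+u\Big(\frac{w-x}{k}\Big)\Big\},
\]
and $\chi$ is the concave envelope of $v\mapsto T(\tT^{-1}(v)/k)$ on $[0,\tT(kp^*)]$.
\end{corollary}

Each agent is thus the winner with probability $p^*$, and the losers divide equally what she leaves.

\subsection{Full Insurance of EU Agents}
A single RDU agent can only bet against EU agents. Several long-shot agents can also bet against each other, and they may then leave an EU agent fully insured. Let $\delta_i$ be the convex envelope of $\tT_i$.

\begin{proposition}\label{pr:fair}
Suppose that (A) holds, that $\lambda\in\R^n_{++}$, and that agent $n$ is an EU maximizer. Fix $y\in(0,w)$, and put $z:=\lambda_nu_n'(y)$, $x_0:=q_0$, and $x_i(t):=I_i\big(z/(\lambda_i\delta_i'(t))\big)$ for $i\ge1$. Agent $n$ receives the sure amount $y$ at the optimum if and only if
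\begin{equation}\label{eq:fair}
\sum_{i\in N}\int_0^1x_i\dd t=w\qquad\text{and}\qquad x_i(1-)+\sum_{j\in N\setminus\{i\}}x_j(0+)\le w\quad\text{for all }i\in N.
\end{equation}
In that case $q^\lambda=(x_1,\dots,x_n)$.
\end{proposition}

If some agent has $T_i'(0+)=\infty$, as under Prelec weighting with $\alpha<1$, then $x_i(1-)=w$ and \eqref{eq:fair} fails. Bounded decision weights lead to a threshold instead.

\begin{example}
Let $L=0$. Suppose that $m<n$ agents are identical long-shot agents with exponential utility and equal weights, and that the rest are EU maximizers. Assume that the equality in \eqref{eq:fair} holds at a value of $z$ for which all $x_i$ take values in $(0,w)$. The inequalities in \eqref{eq:fair} then reduce to
\[
\ln\frac{\delta'(1-)}{\delta'(0+)}\ \le\ m\int_0^1\ln\frac{\delta'(t)}{\delta'(0+)}\dd t .
\]
For the Hurwicz function with $\gamma=\kappa=1/2$, numerical evaluation gives about $0.580$ for the left side and $0.0593$ for the integral. The threshold for full insurance of the EU agents is thus $m=10$.
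\end{example}

\subsection{The Role of Log-Convexity}
Smoothness and concavity of the weighting functions do not suffice for Theorem \ref{th:main}.

\begin{proposition}\label{pr:gap}
There is an economy with $L=0$ and three identical agents, with exponential utility and a concave polynomial weighting function, in which the value of \eqref{eq:relaxed} for $\lambda=(1,1,1)$ strictly exceeds that of \eqref{eq:welfare}.
\end{proposition}

\section{Conclusion}\label{sec:concl}

With several RDU agents, efficient betting involves a choice of dependence as well as of distributions. Under Assumptions \ref{as:basic} and \ref{as:shape}, the distributions solve a concave program, a betting scheme supplies the dependence, and weighted sums trace out the Pareto frontier. The shadow prices are in general determined implicitly. Our results do not cover several S-shaped agents, general distributions of the aggregate loss, or unbounded payoffs. For two agents who both have weighting functions of arbitrary shape and share a constant endowment, the relevant result remains that of \cite{BBG24}.

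\appendix

\section{Proofs for Section \ref{sec:economy}}

\pf{Proposition \ref{pr:families}}
In (1), $\ln T'(p)=g(-\ln p)$, where $g(y)=\ln(\alpha\beta)+y-\beta y^\alpha+(\alpha-1)\ln y$ is convex. Hence $T'$ is nonincreasing on the possibly empty initial interval where $g'(-\ln p)\ge0$, and increasing afterwards. On that initial interval, $(\ln T')''(p)=(g'+g'')(-\ln p)/p^2\ge0$. In (2),
\[
\ln T'(p)=\ln(\alpha\beta)+(\alpha-1)\ln\big(p(1-p)\big)-2\ln\big(\beta p^\alpha+(1-p)^\alpha\big)
\]
is convex on $(0,1)$. In (3), $T'$ is a nonnegative combination of inverse squares of positive affine functions, so it is log-convex on $(0,1)$. Finally, a log-convex function is monotone, or first nonincreasing and then nondecreasing.\qed

\section{Proofs for Section \ref{sec:main}}

We use two standard facts. First, consider the laws on $\{x\in\R_+^N:\sum_ix_i=w\}$ whose $0$-th marginal, if present, is the law of $L$. Each is the law of $(X_i)_{i\in N}$ for some $\mathbf X\in\cA$: sample from the conditional law given $L$, using the independent uniform variable. These laws form a weakly compact set. Weak convergence in it implies a.e.\ convergence of the quantile functions, and hence convergence of the utilities.

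Second, let $\Phi$ be continuous and nondecreasing on a compact interval, and let $\varphi$ be its concave or convex envelope. For bounded monotone $g$, integration by parts gives
\begin{equation}\label{eq:parts}
\int g\dd\Phi-\int g\dd\varphi=\int(\varphi-\Phi)\dd g .
\end{equation}
The right side vanishes when $g$ is a function of $\varphi'$, because $\varphi$ is affine on each component of $\{\varphi\ne\Phi\}$.

\begin{lemma}\label{le:mix}
Let $g_1,\dots,g_k$, with $k\ge2$, be bounded, nondecreasing, and convex on $(0,1)$, with infima $l_i$, suprema $r_i$, and means $\mu_i$. If $\sum_il_i+\max_i(r_i-l_i)\le\sum_i\mu_i$, then there are uniform random variables $V_i$ with $\sum_ig_i(V_i)=\sum_i\mu_i$ a.s.
\end{lemma}

\begin{proof}
\citet[Theorem 3.2]{WW16} show that distributions with nonincreasing densities on bounded supports $[l_i,r_i]$ and means $\mu_i$ have a coupling with constant sum if and only if
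\[
\sum_il_i+\max_i(r_i-l_i)\le\sum_i\mu_i\le\sum_ir_i-\max_i(r_i-l_i).
\]
Since $\mu_i\le(l_i+r_i)/2$, the first inequality implies the second. For $\varepsilon>0$, the functions $g_i(t)+\varepsilon t$ are quantile functions of such distributions. They satisfy the first inequality because $k\varepsilon/2\ge\varepsilon$. Take a weak limit point of the resulting copulas as $\varepsilon\downarrow0$. The conclusion follows from the continuity of the $g_i$ on $(0,1)$.
\end{proof}

\pf{Proposition \ref{pr:necessary}}
Write $X_i=q_i(V_i)$ with $V_i$ uniform, for $i\in N$. Given $a\in\Delta$, choose an event $B$ of probability $|a|$ that contains every event $\{V_i>1-a_i\}$. Then $B\setminus\{V_i>1-a_i\}$ has probability $b_i(a)$, so the integral of $X_i$ over it is at least $\int_0^{b_i(a)}q_i\dd t$. Hence $\mathbb E[X_i\mathbf 1_B]\ge\int_{S_i(a)}q_i\dd t$. Summing over $N$ gives $G_q(a)\le0$. The set $\cR$ is convex because $G_q$ is affine in $q$.\qed

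\pf{Proposition \ref{pr:scheme}}
The functions $a_i(s)$ and $s-a_i(s)$ are nondecreasing and Lipschitz, and $\sum_ia_i'=1$ a.e. Let $\sigma$ be uniform on $(0,1)$. On $\{\sigma<s^*\}$, select $i$ with conditional probability $a_i'(\sigma)$, and set $V_i=1-a_i(\sigma)$ and $V_j=\sigma-a_j(\sigma)$ for $j\ne i$. The selected index has $a_i(\sigma)>0$ a.s., so (S1) gives $\sum_jq_j(V_j)=w$. On $\{\sigma>s^*\}$, use (S2) and Lemma \ref{le:mix} to choose $V_j$ uniform on $J_j(a(s^*))$ with the same sum.

For bounded measurable $g$ and $s\le s^*$, a change of variables gives
\[
\mathbb E\big[g(V_i)\mathbf 1_{\{\sigma<s\}}\big]=\int_0^s\Big[g(1-a_i(r))\,a_i'(r)+g(r-a_i(r))\,(1-a_i'(r))\Big]\dd r=\int_{S_i(a(s))}g\dd t .
\]
Thus each $V_i$ is uniform on $(0,1)$, and the law of $(q_i(V_i))_{i\in N}$ is that of a feasible allocation with profile $q$. Integrating $\sum_iq_i(V_i)=w$ over $\{\sigma<s\}$, and over the whole space, gives the claims about $G_q$.\qed

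\pf{Lemma \ref{le:demand}}
Put $g=q_i\circ\tT_i^{-1}$, and let $\Phi$ be the function whose concave envelope is $\varphi_i$. The objective is $\int\lambda_iu_i(g)\dd v-\int g\dd\Phi$. By \eqref{eq:parts}, it is at most $\int[\lambda_iu_i(g)-\varphi_i'g]\dd v$. The pointwise maximizer $g=I_i(\varphi_i'/\lambda_i)$ belongs to $\cQ$, and for it the bound holds with equality. Uniqueness follows from strict concavity, since distinct elements of $\cQ$ differ on an interval and $\tT_i$ is strictly increasing.\qed

\pf{Theorem \ref{th:main}}
For a price system $A$ and bounded measurable $f=(f_1,\dots,f_n)\ge0$, put $f_0:=q_0$ and
\[
\Lambda(f,A):=W_\lambda(f)-\int_0^\infty G_f(A(z))\dd z .
\]
By Fubini's theorem,
\begin{equation}\label{eq:separate}
\Lambda(f,A)=\sum_{i=1}^n\int_0^1\big[\lambda_iu_i(f_i)\pi_i-\xi_if_i\big]\dd t+(\text{a term that does not depend on }f).
\end{equation}

Suppose that $q$ and $A$ satisfy the conditions in part (2). By Proposition \ref{pr:scheme}, $q$ is the profile of a feasible allocation, so $q\in\cR$, and $G_q(A(z))=0$ for all $z$. By Lemma \ref{le:demand}, every $r\in\cR$ satisfies
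\[
W_\lambda(r)\le\Lambda(r,A)\le\Lambda(q,A)=W_\lambda(q).
\]
Hence $q$ solves \eqref{eq:relaxed}, and it is the only solution by strict concavity. In view of Proposition \ref{pr:necessary}, the theorem follows once we construct one such pair $(q,A)$, with the symmetry required in part (3). Steps 1--3 treat both cases, Steps 4--7 complete case (A), and Step 8 completes case (B).

\step{Step 1: An auxiliary problem.}
In case (A), let $\cM_i$ be the set of measurable $f_i:(0,1)\to[0,w+1]$ for which there is $m_i\in[0,w]$ such that, up to null sets,
\[
f_i\text{ is nondecreasing and at most }m_i\text{ on }(0,t_i),\qquad f_i\ge m_i\text{ on }(t_i,1).
\]
Monotonicity is not imposed on $(t_i,1)$. We will recover it in Step 4. In case (B), let $\cM_i:=\cQ$. In both cases $\cM:=\prod_{i=1}^n\cM_i$ contains $\cQ^n$ and is convex, closed, and bounded in $L^2$.

On $\cM$, the function $\Lambda(\cdot,A)$ is strictly concave and, by dominated convergence, norm continuous. It is therefore weakly upper semicontinuous, and it has a unique maximizer $f^A$. Every maximizing sequence converges weakly to $f^A$. Note that weak convergence of $f$ implies pointwise convergence of $G_f$, and that $|G_f(a)|\le C|a|$ with $C$ independent of $f\in\cM$. Put $D(A):=\Lambda(f^A,A)$.

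If $|c|=1$ and $A(z)\le c$ for all $z$, then $b_i(A(z))\le1-c_i\le1-A_i(z)$. Hence
\begin{equation}\label{eq:ushape}
\xi_i\text{ is nonincreasing on }(0,1-c_i)\text{ and nondecreasing on }(1-c_i,1).
\end{equation}
In case (A), pointwise maximization in \eqref{eq:separate} gives, for a.e.\ $t>t_i$,
\begin{equation}\label{eq:pointwise}
f_i^A(t)=\max\{m_i,\,d_i(\xi_i(t),t)\},\qquad d_i(z,t):=\argmax_{0\le x\le w+1}\{\lambda_i\pi_i(t)u_i(x)-zx\}.
\end{equation}
We use this version of $f_i^A$ on $(t_i,1)$, and a monotone version on $(0,t_i)$. It has one-sided limits at all points of $(0,1)$, and these are unaffected by the null sets ignored below. The function $d_i$ is continuous, nonincreasing in $z$, and nondecreasing in $t>t_i$. This yields the first of two facts.
\begin{enumerate}
\item[(F1)] In case (A), $f_i^A$ is nondecreasing on every interval where $\xi_i$ is nonincreasing. Also, $f_i^A(t-)\le f_i^A(t+)$ whenever $\xi_i(t-)\ge\xi_i(t+)$.
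\item[(F2)] In case (A), and for $i\ge2$ in case (B), $f_i^A$ is constant on every open subinterval of $(0,t_i)$ where $\xi_i$ is constant.
\end{enumerate}
For (F2), replace $f_i^A$ by its average on the interval. This preserves membership in $\cM_i$ and the cost. Since $\pi_i$ is nonincreasing there, the inequalities of Chebyshev and Jensen show that utility rises strictly unless $f_i^A$ was constant.

\step{Step 2: Choice of prices.}
In case (A), call a price system \emph{admissible} if it is invariant under the permutations of agents that preserve $(u_i,T_i,\lambda_i)$. Identical agents are given the same $t_i$. In case (B), call it admissible if its values are multiples of $e_1$. We show that $D$ has a minimizer among admissible price systems.

Let $(A^k)$ be a minimizing sequence. Taking $f=0$ gives
\[
D(A^k)\ge W_\lambda(0)+(w-\|L\|_\infty)\int_0^\infty|A^k(z)|\dd z .
\]
So these integrals are bounded by some $C_1$, and $|A^k(z)|\le\min\{1,C_1/z\}$. By Helly's theorem and Fatou's lemma, a subsequence converges a.e.\ to an admissible price system $A$.

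Fix $f\in\cM$ and a small $\varepsilon>0$. For each agent, replace $f_i$ by $0$ on $(0,\varepsilon)$ and by $\min\{f_i,w\}$ on $(1-\varepsilon,1)$. The result $\hat f$ lies in $\cM$. Since $q_0$ is convex with $q_0(0+)=0$, we have $q_0(t)\le wt$. For $|a|<\varepsilon$ it follows that $G_{\hat f}(a)\le\int_0^{|a|}q_0\dd t\le w|a|^2$. Hence $G_{\hat f}(a)\le C_\varepsilon|a|^2$ on $\Delta$, and the functions $G_{\hat f}(A^k(\cdot))$ have a common integrable upper bound. Fatou's lemma gives
\[
\liminf_kD(A^k)\ge\liminf_k\Lambda(\hat f,A^k)\ge\Lambda(\hat f,A).
\]
Let $\varepsilon\downarrow0$ and maximize over $f$. This shows that $A$ is a minimizer.

From now on, $A$ is this minimizer, $f:=f^A$, and $G:=G_f$. Define
\[
z_0:=\sup\{z>0:|A(z)|=1\},\qquad a^*:=A(z_0+),\qquad s^*:=|a^*|,
\]
with $\sup\emptyset=0$. In case (A), let $c_i:=a_i^*+(1-s^*)/\#N$ for $i\in N$. In case (B), let $c:=e_1$. Redefine $A:=c$ on $(0,z_0)$, which changes neither the $\xi_i$ nor $\Lambda(\cdot,A)$. Then $A\le c$, $|c|=1$, and $|A(z)|<1$ for $z>z_0$.

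\step{Step 3: First-order conditions.}
We claim that
\begin{equation}\label{eq:foc}
G\le0\ \text{ on the box }[0,c],\qquad G(A(z))=0\ \text{ for all }z>0.
\end{equation}
Fix $v\in[0,c]$, invariant under the permutations above in case (A). Extend $A$ by $c$ to $z\le0$. For $\eta>0$, put
\[
A^\eta(z):=\big(A(z)\vee v\big)\wedge A(z-\eta).
\]
Up to its value at one point, this is an admissible price system bounded by $c$. Let $f^\eta$ be its maximizer and $G^\eta:=G_{f^\eta}$.

The function $G^\eta$ is supermodular on $[0,c]$. This is trivial in case (B). In case (A), each $f_i^\eta$ is nondecreasing on $(0,1-c_i)$, by \eqref{eq:ushape} and (F1). So $\int_0^{b_i(a)}f_i^\eta\dd t$ is a convex function of a sum of coordinates of $a$, and is supermodular. The remaining terms of $G^\eta$ are additively separable. The same argument applies to $G$.

As in the rearrangement inequality of \cite{Lorentz}, apply supermodularity to $A(z)\vee v$ and $A(z-\eta)$:
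\[
G^\eta(A^\eta(z))\ge G^\eta(A(z-\eta))+G^\eta(A(z)\vee v)-G^\eta(A(z-\eta)\vee v).
\]
Integrate over $(0,R)$ and let $R\to\infty$. The first term on the right contributes $\eta G^\eta(c)+\int_0^\infty G^\eta(A)\dd z$. The other two telescope to $\eta G^\eta(v)-\eta G^\eta(c)$. Therefore
\[
D(A)\le\Lambda(f^\eta,A^\eta)\le\Lambda(f^\eta,A)-\eta\,G^\eta(v)\le D(A)-\eta\,G^\eta(v).
\]
Hence $G^\eta(v)\le0$, and $\Lambda(f^\eta,A)\to D(A)$ as $\eta\downarrow0$. So $f^\eta\to f$ weakly, and $G(v)\le0$.

In case (A), the maximizers of the continuous supermodular function $G$ on $[0,c]$ form a compact sublattice. Its greatest element is invariant, because $c$ and $G$ are. Thus $G\le0$ on the whole box.

Next use the price system $z\mapsto A(z/(1-\eta))$, and again write $f^\eta$ and $G^\eta$ for the associated objects. Then
\[
D(A)\le\Lambda(f^\eta,A)+\eta\int_0^\infty G^\eta(A)\dd z\le D(A)+\eta\int_0^\infty G^\eta(A)\dd z .
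\]
As before, $f^\eta\to f$ weakly, and dominated convergence gives $\int_0^\infty G(A)\dd z\ge0$. The integrand is nonpositive and right-continuous, so it vanishes. This proves \eqref{eq:foc}.

\step{Step 4: Each $f_i$ is nondecreasing.}
Assume (A) until the end of Step 7. Let $Z$ be the closure of $\{A(z):z>z_0\}$. It is a compact, totally ordered set, with least element $0$ and greatest element $a^*$, and $G=0$ on $Z$. Fill each gap of $Z$ with a line segment. This gives a nondecreasing path $a:[0,s^*]\to[0,c]$ with $|a(s)|=s$, which has the symmetry required in part (3). Let $\Gamma:=\{a(s):s\le s^*,\ s<1\}$. Every point of $\Gamma$ is comparable with every $A(z)$.

Put $\tau_i:=1-c_i$. We know that $f_0$ is nondecreasing, and that each $f_i$ is nondecreasing on $(0,\tau_i)$.

\smallskip
(a) \emph{The interval $(\tau_i,1)$.} Let $i$ be an agent with $c_i>0$. Put $E(x):=\int_{1-x}^1f_i\dd t$ for $x\in[0,c_i]$, and let $\hat E$ be its concave envelope. For $a\in Z$, the function $x\mapsto G(a+(x-a_i)e_i)$ is the sum of $E$ and a convex function, and by \eqref{eq:foc} it is maximal at $x=a_i$. If $0<a_i<c_i$, a supporting line of this convex function gives an affine majorant of $E$ that touches $E$ at $a_i$. Since $E=\hat E$ at the endpoints as well, $E=\hat E$ on the closed set $P:=\{a_i:a\in Z\}\cup\{c_i\}$.

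Let $(x,y)$ be a component of $[0,c_i]\setminus P$. The function $A_i$ takes no value in $(x,y)$, so $\xi_i$ is constant on $(1-y,1-x)$. By (F1), $E$ is concave on $[x,y]$. It lies below $\hat E$ and agrees with it at $x$ and $y$. So the function that equals $E$ on $[x,y]$ and $\hat E$ elsewhere is still concave, and it majorizes $E$. It must therefore be $\hat E$. Hence $E=\hat E$ everywhere, and $f_i$ is nondecreasing on $(\tau_i,1)$.

\smallskip
(b) \emph{The point $\tau_i$.} Call $i\in N$ \emph{saturated} if $A_i(z)=c_i$ for some $z>z_0$, and hence for all $z>z_0$ close to $z_0$. If agent $i$ is not saturated and $\tau_i\in(0,1)$, then
\[
\xi_i(\tau_i+)=\Leb\{z>0:A_i(z)=c_i\}=z_0\le\xi_i(\tau_i-).
\]
By (F1), $f_i$ is then nondecreasing on all of $(0,1)$.

Now let $i$ be saturated. By the choice of $c$, this forces $s^*=1$ and $c=a^*$. For $z>z_0$ close to $z_0$, every $f_j$ is nondecreasing on $(0,1-A_j(z))$, whether or not $j$ is saturated. Since $G(A(z))=G(c)=0$, the averages of the $f_j$ over the intervals $J_j(A(z))$ add up to $w$.

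Take $a\in\Gamma$. For $z$ close to $z_0$ we have $a\le A(z)$, so the $j$-th average is at least $f_j(b_j(a)+)$. The $i$-th average tends to $f_i(\tau_i-)$ as $z\downarrow z_0$. Hence
\begin{equation}\label{eq:saturated}
f_i(\tau_i-)+\sum_{j\ne i}f_j(b_j(a)+)\le w\qquad\text{for all saturated }i\text{ and all }a\in\Gamma.
\end{equation}
If $\tau_i<1$, choose $a=A(z)$ with $z$ close to $z_0$. By \eqref{eq:foc}, the left partial derivative of $G$ at $a$ in coordinate $i$ is nonnegative, that is,
\[
f_i(\tau_i+)+\sum_{j\ne i}f_j(b_j(a)-)\ge w .
\]
For $j\ne i$ we have $0<b_j(a)<1-a_j$, so $f_j(b_j(a)-)\le f_j(b_j(a)+)$. Comparison with \eqref{eq:saturated} gives $f_i(\tau_i-)\le f_i(\tau_i+)$. Thus all $f_i$ are nondecreasing, and we pass to their left-continuous versions.

\step{Step 5: Regularity and market clearing.}
For $a\in\Gamma$, the one-sided partial derivatives of $G$ are
\begin{align*}
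h_i^+(a)&=f_i((1-a_i)-)+\sum_{j\ne i}f_j(b_j(a)+)-w,\\
h_i^-(a)&=f_i((1-a_i)+)+\sum_{j\ne i}f_j(b_j(a)-)-w\qquad(a_i>0).
\end{align*}
We have
\begin{equation}\label{eq:hplus}
h_i^+(a)\le0\qquad\text{for all }i\in N\text{ and all }a\in\Gamma\text{ with }G(a)=0.
\end{equation}
If $a_i<c_i$, this follows from \eqref{eq:foc}. If $a_i=c_i$, then $i$ is saturated and it is \eqref{eq:saturated}. Taking $a=0$ shows that $f_i\le w$, so $f\in\cQ^n$.

We next establish two properties for every $i\in N$. Both are immediate for $i=0$.
\begin{enumerate}
\item[(R1)] $f_i$ is continuous at every $t\in(0,1)$ with $\xi_i(t-)\le\xi_i(t+)$.
\item[(R2)] $f_i$ is convex on every open interval where $\xi_i$ is constant.
\end{enumerate}
For (R1), suppose that $f_i(t-)<x<f_i(t+)$. Setting $f_i$ equal to $x$ on a short interval on either side of $t$ keeps it in $\cQ$. Optimality, in the limit as the interval shrinks, and strict concavity give
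\[
\xi_i(t-)\ge\lambda_i\pi_i(t)\frac{u_i(x)-u_i(f_i(t-))}{x-f_i(t-)}>\lambda_i\pi_i(t)\frac{u_i(f_i(t+))-u_i(x)}{f_i(t+)-x}\ge\xi_i(t+).
\]
This proves (R1).

For (R2), let $z$ be the constant price. To the left of $t_i$, $f_i$ is constant by (F2). To the right of $t_i$, \eqref{eq:pointwise} holds and $d_i(z,t)\le w$. If this part of the interval is nonempty, it follows that $z>0$ and
\[
d_i(z,t)=\psi^{-1}\big(\ln\pi_i(t)+\ln(\lambda_i/z)\big),\qquad\psi:=-\ln u_i',
\]
where $\psi^{-1}$ is extended by zero to the left of $\psi(0+)$. Since $\psi$ is increasing and concave, $\psi^{-1}$ is nondecreasing and convex. Since $\ln\pi_i$ is convex on $(t_i,1)$, $f_i$ is convex on this part. If $t_i$ lies in the interval, then $f_i$ is continuous there by (R1). A constant followed continuously by a nondecreasing convex function is convex. This proves (R2).

Now let $a\in\Gamma$ with $G(a)=0$ and $a_i>0$. If $S_i(A(z))$ meets $J_i(a)$, then $A(z)\ge a$, so $S_i(A(z))\supseteq S_i(a)$. Hence the values of $\xi_i$ on $J_i(a)$ do not exceed those on $S_i(a)$. By (R1), $f_i$ is continuous at $1-a_i$, and so $h_i^-(a)\le h_i^+(a)$. Also $h_i^-(a)\ge0$ by \eqref{eq:foc}. With \eqref{eq:hplus}, we obtain
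\begin{equation}\label{eq:hzero}
h_i^-(a)=h_i^+(a)=0\qquad\text{whenever }a\in\Gamma,\ G(a)=0,\ a_i>0.
\end{equation}

\step{Step 6: Property (S1).}
Let $\underline a\le\bar a$ be the endpoints of a gap of $Z$. If $s^*=1$, then $a^*$ is a limit of smaller points of $Z$. So $|\bar a|<1$ in all cases, and both endpoints lie in $\Gamma$. Put $\alpha:=\bar a-\underline a$ and $\gamma(\theta):=G(\underline a+\theta\alpha)$ for $\theta\in[0,1]$. Omitting terms with a zero coefficient,
\[
\gamma'(\theta)=\sum_{i\in N}\Big[\alpha_i\,f_i(1-\underline a_i-\theta\alpha_i)+b_i(\alpha)\,f_i\big(b_i(\underline a)+\theta b_i(\alpha)\big)\Big]-w|\alpha| .
\]
Every $A(z)$ lies below $\underline a$ or above $\bar a$, so $\xi_i$ is constant on $S_i(\bar a)\setminus S_i(\underline a)$. By (R2), $\gamma'$ is convex on $(0,1)$. By \eqref{eq:hplus} and \eqref{eq:hzero},
\[
\gamma'(0+)=\sum_i\alpha_ih_i^+(\underline a)\le0,\qquad\gamma'(1-)=\sum_{i:\,\alpha_i>0}\alpha_ih_i^-(\bar a)=0.
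\]
Hence $\gamma'\le0$. Since $\gamma(0)=\gamma(1)=0$, it follows that $\gamma\equiv0$. Thus $G$ vanishes on all of $\Gamma$. Now \eqref{eq:hzero}, together with the continuity of $f_i$ at $1-a_i$, gives (S1) for $f$.

\step{Step 7: Property (S2).}
Suppose that $s^*<1$. On $J_i(a^*)$ the price $\xi_i$ equals $z_0$, so $f_i$ is convex there by (R2). Inequality \eqref{eq:hplus} at $a^*$ reads $\sum_jl_j+(r_i-l_i)\le w$ for every $i$. Moreover,
\[
(1-s^*)\Big(\sum_i\mu_i-w\Big)=G(c)-G(a^*)=G(c)\le0,
\]
and $G(c)=0$ if $z_0>0$, by \eqref{eq:foc}.

It remains to show that $\sum_i\mu_i\ge w$ when $z_0=0$. Since $d_1(0,t)=w+1>f_1(t)$, the interval $J_1(a^*)$ then lies in $(0,t_1)$, and $f_1$ is constant on it by (F2). If $a_1^*>0$, then $h_1^+(a^*)=0$ gives $\sum_jl_j=w$. If $a_1^*=0$, then $J_1(a^*)$ extends to $1$ and has price zero, so $f_1=w$ on it. In both cases $\sum_i\mu_i\ge w$, and (S2) holds.

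Thus $f$ has a betting scheme whose path contains every $A(z)$ with $|A(z)|<1$. It maximizes \eqref{eq:separate} over $\cM\supseteq\cQ^n$ and belongs to $\cQ^n$, so \eqref{eq:demand} holds by Lemma \ref{le:demand}. This completes case (A).

\step{Step 8: Case (B).}
Here $f\in\cQ^n$ satisfies \eqref{eq:demand} by construction. Let $\gamma(s):=G(se_1)$, so that
\[
\gamma'(s)=f_1(1-s)+\sum_{j\ge2}f_j(s)-w\qquad\text{a.e.}
\]
By \eqref{eq:foc}, $\gamma\le0$ on $[0,1]$, and $\gamma=0$ on the closure $P$ of the range of $A_1$, which contains $0$. Let $(s,s')$ be a component of $(0,1)\setminus P$. For $j\ge2$, $\xi_j$ is constant on it, and so is $f_j$ by (F2). Hence $\gamma$ is concave on $[s,s']$.

If $s'\in P$, concavity gives $\gamma\ge0$ on $[s,s']$. Otherwise $s'=1$ and $\xi_2=0$ on $(s,1)$. Then $f_2=w$ there, so $\gamma'\ge0$ and again $\gamma\ge0$. Thus $\gamma\equiv0$ on $[0,1]$, and the path $s\mapsto se_1$, $s\in[0,1]$, is the required betting scheme.\qed

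\pf{Theorem \ref{th:pareto}}
We first show that for every $\lambda\in\R^n_+\setminus\{0\}$, Problem \eqref{eq:relaxed} has a unique solution, and that it is the profile of a feasible allocation. Apply Theorem \ref{th:main} to the weights $\lambda_i+1/k$, and take a weak limit point of the laws of optimal allocations as $k\to\infty$. This gives $\mathbf X\in\cA$ whose profile $r$ maximizes $W_\lambda$ over $\cR$. If $\lambda_i=0$, then $X_i=0$, since otherwise $X_i$ could be handed to an agent with positive weight. Any other maximizer $q$ agrees with $r$ in the coordinates with $\lambda_i>0$, by strict concavity. The means of these coordinates add up to $\mathbb E[w-L]$. The constraint $G_q(a)\le0$ at $|a|=1$ then forces the other coordinates of $q$ to vanish, so $q=r$.

Let $\cU'$ be the set of vectors lying below $\big(\int u_i(q_i)\pi_i\dd t\big)_{i=1}^n$ for some $q\in\cR$. It is convex and contains $\cU$. By Helly's theorem, the utility vectors generated by $\cR$ form a compact set. So $\cU'$ is closed, and each of its points lies below a maximal point. A maximal point has a supporting vector $\lambda\in\R^n_+\setminus\{0\}$, and it belongs to $\cU$ by the first paragraph. Hence $\cU=\cU'$.

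The utility vector of a PO allocation is maximal in $\cU$, so the allocation solves \eqref{eq:welfare} for a supporting $\lambda$. Conversely, if $\mathbf X$ solves \eqref{eq:welfare}, then so does any feasible allocation that all agents weakly prefer. By uniqueness it has the same profile, so $\mathbf X$ is PO.\qed

\pf{Corollary \ref{co:signed}}
Translate by $K$, so that the profile $q$ of $\mathbf X$ is bounded away from both $0$ and the translated value of $w$. Suppose that $\mathbf X$ maximizes the weighted sum among nonnegative allocations, and let $r$ be the profile of any bounded allocation. The proof of Proposition \ref{pr:necessary} does not use nonnegativity, so $G_r\le0$. Hence $(1-\varepsilon)q+\varepsilon r\in\cR$ for small $\varepsilon>0$. Theorem \ref{th:main} and concavity give $W_\lambda(r)\le W_\lambda(q)$. The converse implication is immediate, and the second claim follows.

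If $\mathbf X$ is PO among bounded allocations, it is PO among the nonnegative ones after translation. Theorem \ref{th:pareto} provides weights $\lambda$, all of which are positive because no agent receives zero. By the previous paragraph, $\mathbf X$ is a maximizer among bounded allocations. Finally, a maximizer for positive weights is PO.\qed

\section{Proofs for Section \ref{sec:app}}

\pf{Corollary \ref{co:identical}}
By Theorem \ref{th:main}, the quantile functions coincide, and there is a scheme with $a_i(s)=s/n$. Put $p^*:=s^*/n$ and $z:=z_0$. If $s^*<1$, let $y^*:=q(kp^*+)$. Then (S2) gives $y^*\le w/n$, and $q\le w-ky^*$ on $(kp^*,1-p^*)$. The formula on this interval follows from (F2), \eqref{eq:pointwise}, and (R1). If $s^*=1$, let $y^*:=w/n$.

By (S1), the function $x(p):=q(1-p)$ satisfies $q(kp)=(w-x(p))/k$ for a.e.\ $p<p^*$. It is nonincreasing, with values in $[w-ky^*,w]$. Replacing it by any other such function gives a profile with the same betting scheme, which is feasible by Proposition \ref{pr:scheme}. So $x$ maximizes
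\[
\int_0^{p^*}u(x(p))\dd T(p)+\int_0^{p^*}u\Big(\frac{w-x(p)}{k}\Big)\dd\tT(kp)
\]
in this class. Substitute $v=\tT(kp)$. By \eqref{eq:parts}, the objective is at most $\int[\chi'u(x)+u((w-x)/k)]\dd v$. The unique pointwise maximizer of this integrand is a nondecreasing function of $\chi'$. It is therefore nonincreasing in $v$, and for it the bound holds with equality.\qed

\pf{Proposition \ref{pr:fair}}
By \eqref{eq:parts}, $\int u_i(g)\pi_i\dd t\le\int u_i(g)\delta_i'\dd t$ for $g\in\cQ$, with equality at $g=x_i$. Hence $x_i$ is the unique maximizer over $\cQ$ of
\[
H_i(g):=\int_0^1[\lambda_iu_i(g)\pi_i-zg]\dd t .
\]
In particular, $x_n\equiv y$.

Suppose that \eqref{eq:fair} holds. Then $x_i\le w-y<w$ for $i\ne n$. Each $\delta_i'$ is log-convex: it is constant on a possibly empty initial interval, and continues from there continuously as the nondecreasing, log-convex branch of $\pi_i$. As in the proof of (R2), each $x_i$ is therefore convex. Thus $(x_1,\dots,x_n)$ has a betting scheme with $s^*=0$, and it is a feasible profile. All feasible profiles have the same total mean, so summing $H_i(q_i)\le H_i(x_i)$ over the agents shows that it is optimal.

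Conversely, let $\mathbf X$ be optimal with $X_n=y$. For an agent $i<n$, write $X_i=q_i(V_i)$ with $V_i$ uniform. Given $g\in\cQ$, transfer $\varepsilon(g(V_i)-X_i)$ from agent $n$ to agent $i$. This is feasible for small $\varepsilon>0$. By concavity of $u_i$, it changes welfare by at least $\varepsilon(H_i(g)-H_i(q_i))+o(\varepsilon)$. Hence $q_i$ maximizes $H_i$, and $q_i=x_i$. The conditions \eqref{eq:fair} now follow from $\sum_{i\in N}X_i=w$.\qed

\pf{Proposition \ref{pr:gap}}
Let $u(x)=-e^{-x}$, $h=\ln3$, and $w=3+3h/2$. Begin with the piecewise linear concave function $T^0$ whose decision weight $\pi$ is $1/2$ on $(0,1/2]$ and $3/2$ on $(1/2,1)$. Let $q_i=1+h\mathbf 1_{(1/2,1)}$ for $i=1,2,3$. The means add up to $w$, and $\pi u'(q_i)$ is constant. So $q$ is the unique maximizer of $W_\lambda$ subject to $\sum_i\int q_i\dd t\le w$.

For $a\in\Delta$ with $|a|=s$, we have
\[
G_q(a)=h\Big(\sum_i\ell_i-\tfrac32(1-s)\Big),\qquad
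\ell_i:=\Leb\big(J_i(a)\cap(0,\tfrac12)\big)\le\min\big\{1-s,\,(\tfrac12-s+a_i)^+\big\}.
\]
If at most two of the $\ell_i$ are positive, their sum is at most $1-s$. If all three are, it is at most $3/2-2s$. Hence $q\in\cR$.

However, $q$ is not the profile of a feasible allocation, since the number of agents receiving $1+h$ would have to be $3/2$. The maximum in \eqref{eq:welfare} is attained, by compactness, so it is strictly smaller than the value of \eqref{eq:relaxed}. Replacing $T^0$ by $T$ changes each of the two values by at most $3(u(w)-u(0))\|T-T^0\|_\infty$. The Bernstein polynomials of $T^0$ are concave, strictly increasing weighting functions, and they converge uniformly to $T^0$. The gap therefore persists for those of high enough degree.\qed

\end{document}
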